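# A SHORT PROOF OF SHARP CONVERGENCE OF GRADIENT DESCENT FOR OVERPARAMETERIZED DEEP LINEAR NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof that gradient descent (GD) on a wide deep linear network follows GD on the underlying convex problem and converges at almost the same rate. The proof covers every smooth strongly convex loss, unequal layer widths, and Gaussian, orthogonal and balanced initializations. A telescoping identity expresses each training step exactly, with no higher-order remainder, and the same identity controls the partial products of the weights during training. At initialization, Doob's inequality reduces all partial products to the longest ones, which are handled by one chi-square moment bound. The argument also weakens the width requirement: it is linear rather than quadratic in the condition number, and it involves neither the ratio of the hidden widths nor the logarithm of the depth.

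## 1 INTRODUCTION

A deep linear network replaces the matrix variable of a convex problem by a product of matrices. The new objective is non-convex. Without a bottleneck layer its local minima are global (Kawaguchi, 2016; Laurent & von Brecht, 2018), but it can have degenerate saddles, so convergence proofs for GD follow the trajectory itself.

For the square loss, Du & Hu (2019) proved linear convergence from a Gaussian initialization when the width is nearly proportional to the depth. Hu et al. (2020) showed that an orthogonal initialization needs no such growth. The manuscript *Sharp convergence analysis of gradient descent for overparameterized deep linear neural networks* (Anonymous, n.d.), cited below as [S], extended both results to strongly convex losses and unequal widths. Its Theorem 3.1 recovers the rate of convex GD up to an arbitrarily small loss, and its Theorem 3.2 compares the two trajectories. This comparison is also the subject of Zhao & Xu (2024). More recently, Zhang & Peyré (2026) used conservation laws to treat two-layer networks and, under an a priori bound, gradient flow for residual networks.

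The proof in [S] follows the plan of Du & Hu (2019). It expands the updated product in powers of the learning rate and estimates the higher-order terms. It uses further binomial expansions to carry three families of partial products through an induction in time. It then treats the random initializations separately, using gamma and digamma inequalities, blockwise nets, and tail bounds for beta distributions.

In this paper, we prove both main theorems of [S] without these steps. Two observations replace them.

1. If the difference of two products is telescoped rather than expanded, there is no remainder to estimate, and products of interior layers are needed only at time zero.
2. At initialization, the Gram matrices of the normalized partial products are martingales in the layer index. One argument therefore covers Gaussian and orthogonal weights, with no union bound over layers.

Several ingredients are borrowed. The strategy of keeping the outer partial products nearly isometric, and the use of chi-square moments with a net, come from Du & Hu (2019); see Chizat et al. (2019) for the general lazy training picture. Lemma 2.1 and the cancellation of moments across orthogonal layers appear in [S]. GD with a relative gradient error is a classical subject (see de Klerk et al., 2020). Our path length bound uses the Łojasiewicz-type potential of Oymak & Soltanolkotabi (2019) and Gupta et al. (2021). The former paper also writes a GD step without remainder, by averaging a Jacobian. Applying Doob's inequality once in each of two indices is the argument of Cairoli (1970). The telescoping identity is standard, as is estimating a matrix norm with a random test vector (Dixon, 1983). Our contribution is the way these tools are combined. The only results used without proof are textbook inequalities, stated at the start of Appendices A and C.

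## 2 PRELIMINARIES

### 2.1 PROBLEM SETUP

Let $(x_i,y_i)_{i=1}^m$ be data in $\mathbb R^{n_0}\times\mathbb R^{n_N}$, and let $X=[x_1,\dots,x_m]$ have rank $r\ge1$. The convex objective and its GD iteration are

$$L(W)=\frac1m\sum_{i=1}^m l(Wx_i,y_i),\qquad W(t+1)=W(t)-\eta_*\nabla L(W(t)).\tag{1}$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Let the columns of $U\in\mathbb R^{n_0\times r}$ be an orthonormal basis of the column space of $X$. Put $\|W\|_X=\|WU\|_F$ and $f(F)=L(FU^T)$. Since $UU^TX=X$,

$$L(W)=f(WU),\qquad \nabla L(W)=\nabla f(WU)\,U^T.\tag{2}$$

As in [S], we assume that $L$ is $\alpha$-strongly convex with $\beta$-Lipschitz gradient in the semi-norm $\|\cdot\|_X$. By (2), this means that $f$ has these two properties in the Frobenius norm. Let $\kappa=\beta/\alpha$, let $W_*$ minimize $L$, and put $F_*=W_*U$.

### 2.2 DEEP LINEAR NETWORK SETUP

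The network has $N\ge2$ layers $W_j\in\mathbb R^{n_j\times n_{j-1}}$. Write $W_{k:j}=W_k\cdots W_j$ and $n_{k:j}=n_k\cdots n_j$, with empty products equal to $I$ and $1$. Put $n_{\min}=\min_{1\le j<N}n_j$ and $a_N=n_{N:1}^{-1/2}$. GD on $L(a_NW_{N:1})$ reads

$$W_j(t+1)=W_j(t)-\eta\,a_N\,W_{N:j+1}(t)^T\,\nabla L\big(a_NW_{N:1}(t)\big)\,W_{j-1:1}(t)^T.\tag{3}$$

Throughout, $0<\eta<\eta_1:=2n_N/(\beta N)$. We compare (3) with (1), started at $W(0)=a_NW_{N:1}(0)$ and run with $\eta_*=N\eta/n_N$. Set

$$s=\frac{\eta}{\eta_1}=\frac{\eta_*\beta}{2}\in(0,1),\qquad q=\max\{(1-\eta_*\alpha)^2,(1-\eta_*\beta)^2\}<1.$$

This $q$ equals the one in equation (15) of [S].

### 2.3 INITIALIZATION SCHEMES

We consider the three schemes of [S].

**Gaussian initialization:** All entries of all layers are independent $N(0,1)$ variables.

**Orthogonal initialization:** For some $1\le p<N$, the widths satisfy $n_0\le\dots\le n_p\ge\dots\ge n_N$. The layers are independent and uniformly distributed subject to

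$$W_j(0)^TW_j(0)=n_jI\quad(j\le p),\qquad W_j(0)W_j(0)^T=n_{j-1}I\quad(j>p).$$

**Special balanced initialization:** All hidden widths equal $n\ge\max\{n_0,n_N\}$, and

$$W_1(0)=\sqrt n\,O_1[I,0]^TO_0^T,\quad W_j(0)=\sqrt n\,O_jO_{j-1}^T\ \ (1<j<N),\quad W_N(0)=\sqrt n\,O_N[I,0]V^T.$$

Here the $O_j$ are arbitrary orthogonal matrices, and $V$ is a uniform orthogonal matrix drawn independently of them.

All three schemes satisfy

$$\mathbb E\big[W_j(0)^TW_j(0)\,\big|\,W_1(0),\dots,W_{j-1}(0)\big]=n_jI.\tag{4}$$

This is immediate for Gaussian layers. For every other layer, $W_j(0)^TW_j(0)$ is either $n_jI$, or $n_{j-1}$ times the projection onto a uniform $n_j$-dimensional subspace of $\mathbb R^{n_{j-1}}$.

Define

$$R=\|a_NW_{N:1}(0)-W_*\|_X,\qquad B_\delta=\frac{2r}{\delta}+\|W_*\|_X^2.$$

**Lemma 2.1.** *With probability at least $1-\delta/2$, we have $R^2\le2B_\delta$.*

*Proof.* By (4), $\mathbb E\|a_NW_{N:1}(0)\|_X^2=r$. Apply Markov's inequality and $R^2\le2\|a_NW_{N:1}(0)\|_X^2+2\|W_*\|_X^2$. □

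## 3 MAIN THEOREMS

Both theorems hold for each of the three schemes. The scheme enters only through the *effective width*

$$w=\begin{cases}n_{\min}/N&\text{for Gaussian initialization,}\\ n_{\min}&\text{for orthogonal or special balanced initialization.}\end{cases}$$

The two excess losses are $\mathcal E(t)=L(W(t))-L(W_*)$ and $\mathcal E_{DLN}(t)=L(a_NW_{N:1}(t))-L(W_*)$.

### 3.1 LINEAR CONVERGENCE OF DEEP LINEAR NEURAL NETWORKS

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1)$, and suppose that $w\ge C\varepsilon^{-2}(1-s)^{-4}\,n_N\kappa B_\delta$. Then, with probability at least $1-\delta$, for all $t\ge0$,*

$$\mathcal E_{DLN}(t)\le\Big(1-\frac{4s(1-s)(1-\varepsilon)}{\kappa}\Big)^t\mathcal E_{DLN}(0).\tag{5}$$

*In particular, for $\eta=n_N/(\beta N)$ the factor per step is $1-(1-\varepsilon)/\kappa$.*

### 3.2 RESULTS OF TRAJECTORIES

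**Theorem 3.2.** *Let $\tau,\delta\in(0,1)$ and $D_t=\min\{\tau/(1-q),\,2(q+\tau)^t\}$. There is a constant $C=C(\tau,\eta/\eta_1)$ such that, if $w\ge C\,n_N\kappa B_\delta$, then with probability at least $1-\delta$, for all $t\ge0$,*

$$\|a_NW_{N:1}(t)-W(t)\|_X^2\le D_tR^2,\tag{6a}$$

$$|\mathcal E_{DLN}(t)-\mathcal E(t)|\le\beta\Big(q^{t/2}\sqrt{D_t}+\tfrac12D_t\Big)R^2,\tag{6b}$$

$$\mathcal E_{DLN}(t)\le\tfrac\beta2(q+\tau)^tR^2.\tag{6c}$$

**Remark 1.** Let $C_0\ge1$ bound the ratio of any two hidden widths, and let $\underline N$ count the distinct hidden widths. Theorems 3.1 and 3.2 of [S] assume the lower bounds on $n_{\min}$ in the middle column below, up to a factor $C(\varepsilon)$ or $C(\tau,\eta/\eta_1)$.

| Initialization | [S] | This paper |
|---|---|---|
| Gaussian | $N(C_0n_N\kappa^2B_\delta+\ln N)$ | $Nn_N\kappa B_\delta$ |
| Orthogonal | $C_0(n_N\kappa^2B_\delta+\ln\underline N)$ | $n_N\kappa B_\delta$ |
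| Special balanced | $n_N\kappa^2B_\delta$ | $n_N\kappa B_\delta$ |

Their conclusions are (5) with $s=1/2$, and (6) with $3\beta$ in place of $\beta/2$ in (6c). Hence both theorems follow at full strength. Corollary 1 of [S] is the case $\eta_*=2/(\alpha+\beta)$ of (6c).

## 4 INSIGHTS FOR THEOREM 3.2

Put $F_t=a_NW_{N:1}(t)U$ and $G_t=\nabla f(F_t)$. Define the normalized prefix, suffix and initial interior products by

$$P_j(t)=\frac{W_{j:1}(t)U}{\sqrt{n_{j:1}}},\qquad S_j(t)=\frac{W_{N:j+1}(t)}{\sqrt{n_{N-1:j}}},\qquad M_{k,j}=\frac{W_{k:j+1}(0)}{\sqrt{n_{k:j}}}.$$

Thus $P_0=U$, $S_N=I$ and $M_{j,j}=I/\sqrt{n_j}$. Let $\mu=\max_{1\le j\le k<N}\|M_{k,j}\|$.

**Why does the network follow the convex trajectory?** One step of (3) has the following exact form. Note the time $t+1$ in the first factor of (8), which absorbs all higher powers of $\eta$.

**Lemma 4.1.** *For every initialization and every $t\ge0$,*

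$$W_j(t+1)-W_j(t)=-\frac{\eta_*\sqrt{n_N}}{N}\,S_j(t)^TG_tP_{j-1}(t)^T,\tag{7}$$

$$F_{t+1}-F_t=-\frac{\eta_*}{N}\sum_{j=1}^NS_j(t+1)S_j(t)^T\,G_t\,P_{j-1}(t)^TP_{j-1}(t).\tag{8}$$

If the $P_j$ and $S_j^T$ stay near fixed isometries, every summand in (8) is near $G_t$. The network then performs convex GD with a small relative error. To quantify this, fix a tolerance $\xi$ and define $b$ by

$$0<\xi\le\frac{1-s}{4},\qquad b=1-s-2\xi\ \ge\ \frac{1-s}{2}.$$

Put $e_t=F_{t+1}-F_t+\eta_*G_t$, and let $\mathcal H(t)$ be the statement

$$\mathcal H(t):\qquad\|e_t\|_F\le\xi\,\eta_*\|G_t\|_F.$$

**Initialization and convergence region:** We say that an initialization lies in the *convergence region* if

$$\|P_j(0)^TP_j(0)-I\|\le\frac{\xi}{10},\qquad\|S_j(0)S_j(0)^T-I\|\le\frac{\xi}{10}\qquad(1\le j<N),\tag{9}$$

$$40\,\mu\sqrt{n_N\kappa}\,R\le\xi b.\tag{10}$$

**Lemma 4.2.** *If the initialization lies in the convergence region, then $\mathcal H(t)$ holds for all $t\ge0$.*

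**Where is the width used?** The layers move by a total of order $\sqrt{n_N\kappa}\,R/b$. A unit of movement changes the prefixes and suffixes by $O(\mu)$, and $\mu=O(w^{-1/2})$ with high probability. Requiring the product of these two quantities to be small leads to the following condition.

**Lemma 4.3.** *Each of the three initializations lies in the convergence region with probability at least $1-\delta$, provided that*

$$w\ge\frac{10^7\,n_N\kappa B_\delta}{\xi^2(1-s)^2}.\tag{11}$$

## 5 OVERVIEW OF THE PROOFS OF MAIN THEOREMS AND LEMMAS

Appendix A shows that steps satisfying $\mathcal H$ decrease the loss and have bounded total length. Appendix B shows that a short path keeps the prefixes and suffixes nearly isometric, which in turn gives $\mathcal H$. This proves Lemma 4.2 by induction. Appendix C proves Lemma 4.3. Appendix D derives both theorems from $\mathcal H$ alone, with no further reference to the network.

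## REFERENCES

Anonymous. Sharp convergence analysis of gradient descent for overparameterized deep linear neural networks. Manuscript under double-blind review, n.d. Cited as [S].

R. Cairoli. Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*, 1970.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

E. de Klerk, F. Glineur, and A. Taylor. Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation. *SIAM Journal on Optimization*, 2020. arXiv:1709.05191.

J. D. Dixon. Estimating extremal eigenvalues and condition numbers of matrices. *SIAM Journal on Numerical Analysis*, 1983.

S. Du and W. Hu. Width provably matters in optimization for deep linear neural networks. *ICML*, 2019. arXiv:1901.08572.

R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.

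C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021. arXiv:1908.01089.

W. Hu, L. Xiao, and J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. *ICLR*, 2020. arXiv:2001.05992.

K. Kawaguchi. Deep learning without poor local minima. *NeurIPS*, 2016.

T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. *ICML*, 2018.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019. arXiv:1812.10004.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press, 2012.

S. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

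H. Zhao and J. Xu. Convergence analysis and trajectory comparison of gradient descent for overparameterized deep linear networks. *TMLR*, 2024.

## A INEQUALITIES IN CONVEX OPTIMIZATION

For any $F,F'$, put $\Delta=F'-F$ and $\Gamma=\nabla f(F')-\nabla f(F)$. We use three standard inequalities (Nesterov, 2004, Section 2.1):

$$\tfrac\alpha2\|\Delta\|_F^2\le f(F')-f(F)-\langle\nabla f(F),\Delta\rangle\le\tfrac\beta2\|\Delta\|_F^2,\tag{12}$$

$$\|\nabla f(F)\|_F^2\ge2\alpha\big(f(F)-f(F_*)\big),\tag{13}$$

$$(\alpha+\beta)\langle\Gamma,\Delta\rangle\ge\alpha\beta\|\Delta\|_F^2+\|\Gamma\|_F^2.$$

Completing the square in the last one gives $\|\Gamma-\frac{\alpha+\beta}{2}\Delta\|_F\le\frac{\beta-\alpha}{2}\|\Delta\|_F$. Hence a convex GD step is a contraction:

$$\|\Delta-\eta_*\Gamma\|_F\le\Big(\big|1-\eta_*\tfrac{\alpha+\beta}{2}\big|+\eta_*\tfrac{\beta-\alpha}{2}\Big)\|\Delta\|_F=\sqrt q\,\|\Delta\|_F.\tag{14}$$

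**Lemma A.1.** *Let $t\ge0$, and suppose that $\mathcal H(i)$ holds for all $i<t$. Then*

$$\mathcal E_{DLN}(i+1)\le\mathcal E_{DLN}(i)-b\eta_*\|G_i\|_F^2\qquad(i<t),\tag{15}$$

$$b\eta_*\sum_{i=0}^{t}\|G_i\|_F\le\sqrt\kappa\,R.\tag{16}$$

*Proof.* Apply the upper bound in (12) with $F=F_i$ and $\Delta=e_i-\eta_*G_i$:

$$\mathcal E_{DLN}(i+1)-\mathcal E_{DLN}(i)\le-(1-s)\eta_*\|G_i\|_F^2+(1-2s)\langle G_i,e_i\rangle+\tfrac\beta2\|e_i\|_F^2.$$

By $\mathcal H(i)$, each of the last two terms is at most $\xi\eta_*\|G_i\|_F^2$. This proves (15).

Let $\phi_i=\sqrt{2\mathcal E_{DLN}(i)/\alpha}$. By (13), $\alpha\phi_i\le\|G_i\|_F$. For $i<t$, (15) gives $\phi_{i+1}\le\phi_i$ and

$$b\eta_*\|G_i\|_F^2\le\tfrac\alpha2(\phi_i^2-\phi_{i+1}^2)\le\alpha\phi_i(\phi_i-\phi_{i+1})\le\|G_i\|_F(\phi_i-\phi_{i+1}).$$

Thus $b\eta_*\|G_i\|_F\le\phi_i-\phi_{i+1}$ for $i<t$.

For the last term of (16), (12) gives $\|G_t\|_F\le\beta\|F_t-F_*\|_F\le\beta\phi_t$. Since $b\eta_*\beta\le2s(1-s)\le1$, we get $b\eta_*\|G_t\|_F\le\phi_t$. These bounds add up to $\phi_0$, and $\phi_0\le\sqrt\kappa R$ by (12). □

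## B CONVERGENCE REGION

For any two sequences of matrices of matching sizes,

$$W'_{k:i}-W_{k:i}=\sum_{j=i}^kW'_{k:j+1}\,(W'_j-W_j)\,W_{j-1:i}.\tag{17}$$

Indeed, the $j$-th summand is $W'_{k:j}W_{j-1:i}-W'_{k:j+1}W_{j:i}$, so the sum telescopes.

*Proof of Lemma 4.1.* For each $j$ we have $a_N=(n_N\,n_{N-1:j}\,n_{j-1:1})^{-1/2}$. Substituting this and (2) in (3) gives (7). By (17),

$$F_{t+1}-F_t=n_N^{-1/2}\sum_{j=1}^NS_j(t+1)\big(W_j(t+1)-W_j(t)\big)P_{j-1}(t).$$

Inserting (7) gives (8). □

*Proof of Lemma 4.2.* Put $\zeta=\xi/10\le1/40$. By (9), each $P_j(0)$ with $0\le j<N$ and each $S_j(0)^T$ with $1\le j\le N$ is injective, with singular values in $[1-\zeta,1+\zeta]$. Replacing these singular values by $1$ gives matrices $\hat P_j,\hat S_j$ with

$$\hat P_j^T\hat P_j=I,\qquad\hat S_j\hat S_j^T=I,\qquad\|P_j(0)-\hat P_j\|\le\zeta,\qquad\|S_j(0)-\hat S_j\|\le\zeta.$$

Let $\Delta_j(t)=W_j(t)-W_j(0)$. Call a time $t$ *good* if $\mu\sum_{j=1}^N\|\Delta_j(t)\|\le\zeta/2$.

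**Step 1: at a good time $t$,**

$$\|P_j(t)-\hat P_j\|\le2\zeta\quad(0\le j<N),\qquad\|S_j(t)-\hat S_j\|\le2\zeta\quad(1\le j\le N).\tag{18}$$

Apply (17) to the weights at times $0$ and $t$, once in each order:

$$P_k(t)-P_k(0)=\sum_{j=1}^kM_{k,j}\,\Delta_j(t)\,P_{j-1}(t),\qquad S_j(t)-S_j(0)=\sum_{k=j+1}^NS_k(t)\,\Delta_k(t)\,M_{k-1,j}.$$

The bound (18) is trivial for $P_0$. If it holds for $P_0,\dots,P_{k-1}$, the first identity gives $\|P_k(t)-P_k(0)\|\le\frac\zeta2(1+2\zeta)\le\zeta$, so it holds for $P_k$. The second identity gives the same induction for the $S_j$, downward from $S_N$.

**Step 2: if $t$ and $t+1$ are good, then $\mathcal H(t)$ holds.** By (18), the $j$-th summand of (8) differs from $\hat S_j\hat S_j^TG_t\hat P_{j-1}^T\hat P_{j-1}=G_t$, in Frobenius norm, by at most

$$\big((1+2\zeta)^4-1\big)\|G_t\|_F\le10\zeta\|G_t\|_F=\xi\|G_t\|_F.$$

Averaging over $j$ gives $\mathcal H(t)$.

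**Step 3: every time is good.** Time $0$ is good. Suppose that $0,\dots,t$ are good. Step 2 gives $\mathcal H(i)$ for $i<t$, so (16) applies. By (7), (18) and $(1+2\zeta)^2\le2$,

$$\mu\sum_{j=1}^N\|\Delta_j(t+1)\|\le2\mu\sqrt{n_N}\,\eta_*\sum_{i=0}^t\|G_i\|_F\le\frac{2\mu\sqrt{n_N\kappa}\,R}{b}\le\frac\zeta2,$$

where the last inequality is (10). So $t+1$ is good. Step 2 now gives $\mathcal H(t)$ for all $t$. □

## C RANDOM INITIALIZATIONS FALL INTO THE CONVERGENCE REGION

All weights in this appendix are taken at time $0$. We use two standard facts.

- **Doob's inequalities** (Durrett, 2019, Section 4.4). A nonnegative submartingale $(Q_k)_{k\le K}$ satisfies $\mathbb P(\max_kQ_k\ge x)\le\mathbb EQ_K/x$ for $x>0$. For $\lambda\ge2$, it also satisfies $\mathbb E\max_kQ_k^\lambda\le(\frac{\lambda}{\lambda-1})^\lambda\,\mathbb EQ_K^\lambda\le4\,\mathbb EQ_K^\lambda$.
- **Nets** (Vershynin, 2012, Lemmas 5.2 and 5.4). There is a set $\mathcal N$ of at most $9^d$ unit vectors in $\mathbb R^d$ such that $\|A\|\le2\max_{u\in\mathcal N}|u^TAu|$ for every symmetric $d\times d$ matrix $A$.

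Lemmas C.1–C.3 concern the Gaussian and orthogonal schemes. For both, the *reversed network*, with layers $W_N^T,\dots,W_1^T$, is again of the same scheme and has the same $w$. Reversal exchanges prefixes with transposed suffixes, and it replaces $M_{k,j}$ by $M_{N-j,N-k}^T$.

**Lemma C.1.** *Let $1\le i\le N$, let $u\in\mathbb R^{n_{i-1}}$ be a unit vector, and put $Z=\|W_{N-1:i}u\|^2/n_{N-1:i}$. For every integer $\lambda$ with $|\lambda|\le w/4$,*

$$\mathbb EZ^\lambda\le e^{4\lambda^2/w}.$$

*Proof.* For $n\ge4|\lambda|$, the chi-square moments are

$$m_n:=\mathbb E(\chi_n^2/n)^\lambda=\begin{cases}\prod_{k=0}^{\lambda-1}(1+2k/n),&\lambda\ge0,\\[2pt] \prod_{k=1}^{|\lambda|}(1-2k/n)^{-1},&\lambda<0.\end{cases}$$

Each of the $|\lambda|$ factors lies in $[1,e^{4|\lambda|/n}]$, so

$$1\le m_n\le e^{4\lambda^2/n}.\tag{19}$$

By rotation invariance, $Y_j=\|W_jv\|^2/n_j$ has the same law for every unit vector $v$, and it is almost surely positive. Conditioning layer by layer gives $\mathbb EZ^\lambda=\prod_{j=i}^{N-1}\mathbb EY_j^\lambda$.

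For Gaussian layers, $\mathbb EY_j^\lambda=m_{n_j}$, so the product is at most $e^{4\lambda^2N/n_{\min}}$.

For orthogonal layers, $Y_j=1$ when $j\le p$. When $p<j<N$, let $g\in\mathbb R^{n_{j-1}}$ be an independent standard Gaussian vector. Given $W_j$, the vector $W_jg/\sqrt{n_{j-1}}$ is standard Gaussian in $\mathbb R^{n_j}$. Conditioning on $W_j$ or on $g$ therefore gives

$$m_{n_j}=\mathbb E\Big(\frac{\|W_jg\|^2}{n_jn_{j-1}}\Big)^{\lambda}=m_{n_{j-1}}\,\mathbb EY_j^\lambda.$$

The product telescopes, and by (19) it is at most $m_{n_{N-1}}\le e^{4\lambda^2/n_{\min}}$. □

**Lemma C.2.** *For $0<\zeta\le1$,*

$$\mathbb P\Big(\max_{k<N}\|P_k^TP_k-I\|>\zeta\Big)\le3\cdot9^re^{-\zeta^2w/256}.$$

*The same bound holds for $\max_{k\ge1}\|S_kS_k^T-I\|$, with $n_N$ in place of $r$.*

*Proof.* Fix a unit vector $u\in\mathbb R^r$. By (4), $Z_k=\|P_ku\|^2$ is a positive martingale. Let $\lambda=\lfloor\zeta w/32\rfloor$. The function $\psi(z)=z^\lambda+z^{-\lambda}$ is convex on $(0,\infty)$, and $\psi(z)\ge e^{\lambda\zeta/4}$ whenever $|z-1|>\zeta/2$. Doob's inequality for the submartingale $\psi(Z_k)$ and Lemma C.1 give

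$$\mathbb P\Big(\max_{k<N}|Z_k-1|>\frac\zeta2\Big)\le2e^{4\lambda^2/w-\lambda\zeta/4}\le2e^{-\lambda\zeta/8}\le3e^{-\zeta^2w/256}.$$

Since $Z_k-1=u^T(P_k^TP_k-I)u$, a union bound over $u\in\mathcal N$ proves the first claim. The second claim is the first one for the reversed network, with $I_{n_N}$ in place of $U$. □

**Lemma C.3.** *If $w\ge8$, then $\mathbb P(\mu^2>440/w)\le16e^{-w/8}$.*

*Proof.* Let $\lambda=\lfloor w/4\rfloor\ge\max\{2,w/8\}$ and $M=M_{N-1,1}$. Since $M_{k+1,j}=W_{k+1}M_{k,j}/\sqrt{n_{k+1}}$, (4) shows that $M_{k,j}^TM_{k,j}$ is a martingale in $k\ge j$. By convexity of the norm, $\|M_{k,j}\|^2$ is a submartingale in $k$, and hence so is $\max_{j\le k}\|M_{k,j}\|^2$. By reversal, $\|M_{N-1,j}\|^2$ is a submartingale as $j$ decreases. Two applications of Doob's inequality give

$$\mathbb E\mu^{2\lambda}\le4\,\mathbb E\max_j\|M_{N-1,j}\|^{2\lambda}\le16\,\mathbb E\|M\|^{2\lambda}.$$

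Let $g\in\mathbb R^{n_1}$ be an independent standard Gaussian vector, and let $v$ be a top right singular vector of $M$. Then $\|Mg\|\ge\|M\|\,|\langle v,g\rangle|$. Given $M$, the variable $\langle v,g\rangle$ is standard normal, and its moment of order $2\lambda$ is $(2\lambda-1)!!\ge\lambda!\ge(\lambda/e)^\lambda$. Therefore

$$(\lambda/e)^\lambda\,\mathbb E\|M\|^{2\lambda}\le\mathbb E\|Mg\|^{2\lambda}\le m_{n_1}e^{4\lambda^2/w}\le e^{2\lambda}.$$

The middle inequality follows by conditioning on $g$ and applying Lemma C.1 with $i=2$. The last one uses (19) and $\lambda\le w/4$.

Thus $\mathbb E\mu^{2\lambda}\le16(e^3/\lambda)^\lambda$, and Markov's inequality gives $\mathbb P(\mu^2>e^4/\lambda)\le16e^{-\lambda}$. The claim follows from $\lambda\ge w/8$ and $8e^4<440$. □

*Proof of Lemma 4.3.* We first show that (9) and $\mu^2\le440/w$ hold together with probability at least $1-\delta/2$.

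For the special balanced scheme they hold surely, because $P_j^TP_j=I$, $S_jS_j^T=I$ and $\mu^2=1/n$.

For the other two schemes, put $y=n_Nr/\delta\ge\max\{n_N,r,1/\delta\}$. Condition (11) gives $\xi^2w\ge2\cdot10^7y$. By Lemma C.2 with $\zeta=\xi/10$ and Lemma C.3, the failure probability is at most

$$(6\cdot9^y+16)e^{-700y}\le22e^{-697y}\le\frac1{2y}\le\frac\delta2.$$

By Lemma 2.1, we also have $R^2\le2B_\delta$ outside an event of probability at most $\delta/2$. When all these bounds hold, (11) gives

$$\big(40\mu\sqrt{n_N\kappa}\,R\big)^2\le\frac{1600\cdot880\,n_N\kappa B_\delta}{w}\le\frac{\xi^2(1-s)^2}{4}\le\xi^2b^2,$$

which is (10). □

## D PROOFS OF THE MAIN THEOREMS

In each proof we choose $\xi$, and take $C$ large enough that the width hypothesis implies (11). By Lemmas 4.2 and 4.3, with probability at least $1-\delta$, $\mathcal H(t)$ holds for all $t$. We work on this event, so (15) holds at every step.

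*Proof of Theorem 3.1.* Take $\xi=\varepsilon(1-s)/4$ and $C=16\cdot10^7$. By (15) and (13),

$$\mathcal E_{DLN}(t+1)\le(1-2\alpha b\eta_*)\,\mathcal E_{DLN}(t)=\Big(1-\frac{4sb}{\kappa}\Big)\mathcal E_{DLN}(t).$$

Since $b\ge(1-s)(1-\varepsilon)$, this proves (5). □

*Proof of Theorem 3.2.* Take $\xi=\min\{\tau/5,(1-s)/4\}$, so that $C$ depends only on $\tau$ and $s$. Put $\rho=\sqrt q$. Then $(\rho+2\xi)^2\le q+5\xi\le q+\tau$.

By (2), $\bar F_t=W(t)U$ is exact GD on $f$ started at $F_0$. By $\mathcal H(t)$,

$$\|e_t\|_F\le\xi\eta_*\beta\|F_t-F_*\|_F\le2\xi\|F_t-F_*\|_F.$$

Hence the contraction (14) gives

$$\|\bar F_t-F_*\|_F\le\rho^tR,\qquad\|F_t-F_*\|_F\le(\rho+2\xi)^tR.\tag{20}$$

The second bound and (12) prove (6c).

Let $d_t=\|F_t-\bar F_t\|_F$. Again by (14), $d_{t+1}\le\rho d_t+\|e_t\|_F$, so

$$d_t\le\sum_{i<t}\rho^{t-1-i}\|e_i\|_F.$$

We bound this sum in two ways. First, (20) gives

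$$d_t\le2\xi R\sum_{i<t}\rho^{t-1-i}(\rho+2\xi)^i=\big((\rho+2\xi)^t-\rho^t\big)R\le(q+\tau)^{t/2}R.$$

Second, summing (15) gives $b\eta_*\sum_i\|G_i\|_F^2\le\mathcal E_{DLN}(0)\le\beta R^2/2$. By Cauchy–Schwarz, $\mathcal H$ and $\xi\le b$,

$$d_t^2\le\frac{\xi^2\eta_*^2}{1-q}\sum_{i<t}\|G_i\|_F^2\le\frac{\xi^2s}{b(1-q)}R^2\le\frac{\tau}{1-q}R^2.$$

These two bounds prove (6a). Finally, by (12) and (20),

$$|f(F_t)-f(\bar F_t)|\le\|\nabla f(\bar F_t)\|_F\,d_t+\tfrac\beta2d_t^2\le\beta\rho^tR\,d_t+\tfrac\beta2d_t^2,$$

so (6b) follows from (6a). □

**Remark 2.** The appendix of [S] states variants of Theorem 3.1 (its Theorems B.1–B.3) for $s=e^{-2c}\sigma$, where $c>0$ and $0<\sigma<1$. Taking $1-\varepsilon=e^{-c}$ in (5) gives the factor $1-4e^{-3c}\sigma(1-\sigma)/\kappa$, with a width constant that depends only on $c$. This is the factor derived in equation (48) of [S] under its choice $c_1=c/6$, $c_2=c/3$.

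Those three statements print $e^{-c}$ in place of $e^{-3c}$, which cannot hold for small $\sigma$. Indeed, when $\kappa=1$, convexity and $\mathcal H(0)$ give $\mathcal E_{DLN}(1)\ge(1-4s(1+\xi))\,\mathcal E_{DLN}(0)$. This contradicts the printed factor whenever $1+\xi<e^c(1-\sigma)$ and $\mathcal E_{DLN}(0)>0$. The misprint does not affect Theorems 3.1 and 3.2 of [S].
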